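Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Breakdown Bounds for Weighted Convex Local M-Estimators with Missing Response Data

This paper studies how far kernels and weights can improve the robustness of a local polynomial M-estimator of degree $k$ when responses are missing. The covariate is real, the loss is convex, even, and Lipschitz, and the weights are nonnegative and do not use the responses. Robustness is measured by the fraction of observed responses in the window that must be replaced to make the estimate unbounded. With the best weights, this breakdown point is at least $1/(2k+2)$ and asymptotically at most $1/(k+2)$. Both constants are sharp over missingness mechanisms.

Weighting by the selection probability gives no such guarantee. For a local linear Epanechnikov fit, a locally uniform covariate, and selection probabilities in $[q,1]$, the worst limiting breakdown point has order $q^{2/3}$ for complete cases and order $q$ for inverse probability weights. No function of the selection probability improves the first order. For each positive Lipschitz density of the observed covariates, the best limit is $(1+o(1))/k$ as $k\to\infty$, against $O(k^{-2})$ for the Epanechnikov kernel. The main tool is a sharp $L^1$ concentration inequality for trigonometric polynomials.

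## 1. Introduction

Local M-estimators replace the squared loss of a local polynomial smoother by a loss that grows more slowly, in order to resist outliers; see [1]. Luo, Zhang, and Xu [2] extended them to responses missing at random. They proposed a complete-case estimator, an inverse probability weighted estimator, and an estimator with estimated weights. They obtained one normal limit for all three and preferred the last two on the basis of simulations.

The three estimators differ only in their weights, and their common purpose is robustness, which [2] does not quantify. We therefore ask how robust an estimator of this form can be made by any kernel and any weights, and how much the missingness mechanism can take away.

For a given design and given weights, much is known. He et al. [3], Ellis and Morgenthaler [4], and Mizera and Müller [5] expressed the breakdown point of $L^1$ and Huber-type regression through the concentration of absolute fitted values. Giloni and Simonoff [6] compared particular kernels for local $L^1$ fits. Giloni et al. [7] showed that weights can raise the breakdown point and chose them by numerical and heuristic methods. In approximation theory, Benyamini et al. [8] bounded the size of the smallest set that carries half the $L^1$ norm of an algebraic or trigonometric polynomial.

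The present paper optimizes over all weights and finds the exact extremes of the optimum over designs, for every degree. For local linear fits they are $1/4$ and $1/3$. The upper bounds concern the estimate of $m(x)$ itself, not only the coefficient vector. We also show that the complete-case estimator has the best worst-case order among all weightings by the selection probability.

Some ingredients are borrowed. The guarantee $1/(2k+2)$ uses the normalization of Tyler [9] and Forster [10], which Diakonikolas et al. [11] combined with $L^1$ regression under Massart noise. The upper bound $1/(k+2)$ adapts the classical canonical-point argument of $L^1$ approximation; compare [8]. Placing zeros at quantiles, as in the proof of Theorem 3, is standard in weighted approximation [12].

To approach the upper bound we need the exact concentration threshold for trigonometric polynomials. Its order and the case of one arc are known [8, 13], but we have not seen its value for arbitrary sets. Our proof moves the gaps of an extremal set. As far as we recall, a similar idea appears in the work of Abreu and Speckbacher [14] on the $L^2$ problem; none of their results is used.

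Section 2 defines the estimators and their breakdown points. Section 3 states the results, Section 4 gives two examples, and Section 5 contains the proofs.

## 2. Model and Estimators

*2.1. The Model.* Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be a random sample with $Y_i=m(X_i)+e_i$. The response is observed when $\delta_i=1$, and
$$\Pr(\delta=1\mid X,Y)=p(X).$$

Fix a point $x$ and a bandwidth $h$. Number the complete cases with $|X_i-x|\le h$ from $1$ to $N$, and put $u_i=(X_i-x)/h$. If $X$ has density $f$, then, given $N$, the $u_i$ are independent with density
$$g_n(u)\propto f(x+hu)\,p(x+hu),\qquad -1\le u\le 1.$$

*2.2. The Weighted M-Estimators.* Let $\mathcal P_k$ be the real polynomials of degree at most $k$, where $k\ge1$. Given weights $w_i$, let $\widehat P$ be any minimizer over $\mathcal P_k$ of
$$\sum_{i=1}^N w_i\,\rho\big(Y_i-P(u_i)\big),\tag{1}$$
and set $\widehat m(x)=\widehat P(0)$. The estimators of [2] have $k=1$ and weights $K(u_i)$, $K(u_i)/p(X_i)$, and $K(u_i)/\widehat p(X_i)$.

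*2.3. The Breakdown Point.* Let $B$ be the smallest fraction $s/N$ such that replacing $s$ responses can make $|\widehat m(x)|$ arbitrarily large. The denominator counts every complete case in the window, whatever its weight.

For a density $g$ and a bounded function $w\ge0$ on $[-1,1]$, define
$$\beta_k(g,w)=\inf\left\{\int_S g:\ \int_S w|P|g\ge\frac12\int_{-1}^1 w|P|g\ \text{ for some }P\in\mathcal P_k\setminus\{0\}\right\}.\tag{2}$$
Lemma 6 shows that this is the limit of $B$ for the weights $w(u_i)$.

## 3. Main Results

We use the following conditions.

(C1) The loss $\rho$ is convex, even, Lipschitz, and not constant.

(C2) The covariate has a density, and $N\ge k+1$.

(C3) The weights are nonnegative, and at least $k+1$ are positive. They may depend on $f$, $p$, and all $n$ pairs $(X_i,\delta_i)$, but not on the responses.

(C4) As $n\to\infty$, $N\to\infty$ in probability and $g_n\to g$ in $L^1$.

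Condition (C1) covers Huber's loss and the absolute loss. Convexity matters, since some nonconvex losses reach the highest breakdown point of any equivariant estimator [5]. By (C2), the $u_i$ are almost surely distinct and nonzero.

If $h\to0$ and $f,p$ are fixed, positive, and continuous at $x$, as in [2], then $g$ is uniform. Other densities $g$ arise when the selection probability varies on the scale of the window, either because $h$ is fixed or because $p$ depends on $n$. Every smooth positive $g$ occurs in this way: take $f$ constant near $x$ and $p(x+hu)\propto g(u)$.

Let $B^*$ be the largest value of $B$ over all weights satisfying (C3).

**Theorem 1.** *Under (C1)–(C3), almost surely,*
$$\frac1{2k+2}\le B^*\le\frac1{k+2}+\frac{k+3}{N}.\tag{3}$$
*Both constants are sharp. For every $\varepsilon>0$ there are smooth positive densities $g_-$ and $g_+$ such that, under (C4) and with probability tending to one,*
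$$B^*\le\frac1{2k+2}+\varepsilon\quad\text{if }g=g_-,\qquad B^*\ge\frac1{k+2}-\varepsilon\quad\text{if }g=g_+.$$

The weights giving the lower bound in (3) use only the covariates of the complete cases. The next result shows that functions of $p$ cannot replace them.

Take $f$ constant on the window and write $p(u)$ for $p(x+hu)$. For $0<q\le1$ and a bounded measurable $\varphi:[q,1]\to[0,\infty)$, put
$$b_\varphi(q)=\inf_p\ \beta_k\Big(p\Big/\!\int p,\ K\varphi(p)\Big),$$
where $p$ ranges over the smooth functions from $[-1,1]$ to $[q,1]$.

**Theorem 2.** *Let $K(u)=(1-u^2)^a$ with $a\ge0$, and let $l=k+a$. There is $c=c(k,a)>0$ such that:*

*(i) $b_\varphi(q)\le12\,q^{l/(l+1)}$ for every $\varphi$;*

*(ii) $b_\varphi(q)\ge c\,q^{l/(l+1)}$ for the complete-case choice $\varphi=1$;*

*(iii) $cq\le b_\varphi(q)\le3q$ for the inverse probability choice $\varphi(t)=1/t$.*

By Lemma 6, estimated weights have the same limit as true weights whenever $\widehat p/p\to1$ in probability, uniformly on the window.

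For a fixed regular design, the upper constant in (3) is the correct one at high degree.

**Theorem 3.** *Let $g$ be a positive Lipschitz density on $[-1,1]$. Then*
$$\lim_{k\to\infty}\,k\,\sup_w\beta_k(g,w)=1.\tag{4}$$
*For uniform $g$, the limit is attained by continuous symmetric kernels that depend on $k$ and vanish at $\pm1$. In contrast, $\beta_k(g,w)=O(k^{-2})$ for any fixed $w$ lying between two positive multiples of $(1-u^2)^a$, $a\ge0$.*

Thus, at high degree, the worst mechanism halves the best breakdown point available without missing data. For uniform $g$ and fixed $k$, we do not determine the exact optimum within the range (3).

Both (4) and the sharpness of $1/(k+2)$ rest on the following inequality. Let $V_k$ be the real homogeneous polynomials of degree $k$ in $(\cos\theta,\sin\theta)$. For $T\in V_k$, the function $|T|$ is defined on $\mathbb T=\mathbb R/\pi\mathbb Z$.

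**Theorem 4.** *Let $T\in V_k$ and $0\le\varepsilon<1$. If $S\subset\mathbb T$ is measurable and $|S|\le(1-\varepsilon)\pi/(k+2)$, then*
$$\int_S|T|\le\frac1{2+\varepsilon^2/2}\int_{\mathbb T}|T|.\tag{5}$$
*For $\varepsilon=0$, the length $\pi/(k+2)$ cannot be increased.*

As a by-product, a real $F\in L^1(\mathbb R)$ with spectrum in $[-\pi,\pi]$ has at most half its norm on any set of measure $1$. Logan's classical condition (see [13]) gives this for measure $1/2$. To see it, note that $\sum_jF(t+2Lj)$ belongs to $V_{2L-2}$ in the variable $\theta=\pi t/(2L)$. Apply (5) and let the integer $L$ tend to infinity.

## 4. Examples

Both examples concern local linear fits with a loss satisfying (C1).

The simulation in [2] uses a uniform covariate, $p=0.8$, and the Epanechnikov kernel. Since $p$ is constant, the complete-case and true-weight criteria are proportional and have the same minimizers. Direct integration gives
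$$\int_{-0.7}^{-0.18}(1-u^2)|u-0.4|\,du>0.332,\qquad\int_{-1}^1(1-u^2)|u-0.4|\,du<0.656.$$
Their limiting breakdown point at an interior $x$ is therefore at most $0.26$. By Theorem 1, no kernel and no positive estimate of $p$ can raise it above $1/3$.

Next let $p(u)=s^2/(s^2+u^2)$, with $f$ constant, and let $s\to0$. With the Epanechnikov kernel and inverse probability weights, take $P=1$ and $S=\{|u|\ge1/4\}$ in (2). This set carries more than half the integral, and its probability tends to zero. With complete-case weights, take $P(u)=u$ and $S=\{|u|\ge s^{2/3}\}$. This set carries a share tending to $2/3$, and its probability also tends to zero.

Both breakdown points therefore vanish in the limit. Yet the weights $w=\sqrt p$ give a breakdown point tending to the maximum $1/3$, as the proof of Theorem 1 shows.

## 5. The Proofs of Theorems

We begin with three lemmas. For an index set $S$, write
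$$\|P\|_S=\sum_{i\in S}w_i|P(u_i)|.$$
Lemma 5 adapts the criterion of [3, 5] to the single value $\widehat P(0)$.

**Lemma 5.** *Assume (C1)–(C3).*

*(i) If $\|P\|_S<\|P\|_{S^c}$ for every nonzero $P\in\mathcal P_k$, then $\widehat P$ stays bounded as the responses in $S$ vary.*

*(ii) If $\|P\|_S>\|P\|_{S^c}$ for some $P\in\mathcal P_k$, then $B\le(|S|+k)/N$.*

*Proof.* Scale $\rho$ so that $\rho(t)/|t|\to1$ as $|t|\to\infty$. It is then $1$-Lipschitz.

(i) As $P\to\infty$, the criterion (1) at $P$ minus its value at $0$ is at least
$$\|P\|_{S^c}-\|P\|_S-o(\|P\|_\infty),$$
uniformly in the responses in $S$. By compactness of the unit sphere, this is positive outside a fixed ball.

(ii) Add at most $k$ indices so that $S$ contains $k+1$ points of positive weight. The strict inequality persists, and $\|\cdot\|_S$ is now a norm. We claim that some $Q\in\mathcal P_k$ with $Q(0)\ne0$ satisfies
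$$\|R\|_S+\|Q+R\|_{S^c}>\|Q\|_{S^c}\qquad\text{for all }R\ne0.\tag{6}$$

If $S^c$ has at most $k$ points of positive weight, take $Q=\prod(u-u_i)$ over those points.

Otherwise both expressions are norms. Their dual unit balls $Z_S$ and $Z_{S^c}$ consist of the functionals $R\mapsto\sum t_iw_iR(u_i)$ with $|t_i|\le1$, summed over $S$ and $S^c$ respectively. By hypothesis $Z_S\not\subset Z_{S^c}$. Hence the interior of $Z_S$ contains a point $\zeta$ on a facet of $Z_{S^c}$.

Let $Q$ be an outer normal of this facet. The facet has dimension $k$, so $Q$ vanishes at $k$ of the $u_i$, and therefore $Q(0)\neq0$. For $R\ne0$,
$$\|Q+R\|_{S^c}\ge\zeta(Q+R)=\|Q\|_{S^c}+\zeta(R)>\|Q\|_{S^c}-\|R\|_S.$$
This proves (6).

Now replace $Y_i$ by $LQ(u_i)$ for $i\in S$. Evaluate (1) at $L(Q+R)$ and divide by $L$. As $L\to\infty$, these convex functions of $R$ converge to the left side of (6), whose unique minimizer is $0$. Their minimizers therefore tend to $0$, and $\widehat m(x)/L\to Q(0)\ne0$. ∎

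**Lemma 6.** *Assume (C1)–(C4). Let $w\ge0$ be bounded with $\int wg>0$. If the weights are proportional to $w(u_i)(1+o_p(1))$, uniformly in $i$, then $B\to\beta_k(g,w)$ in probability.*

*Proof.* The largest integral of $w|P|g$ over a set of probability $\alpha$ is
$$\tau(\alpha,P)=\min_{\lambda\ge0}\Big\{\alpha\lambda+\int(w|P|-\lambda)_+\,g\Big\}.$$
The function $\Psi(\alpha)=\max_{\|P\|_\infty=1}\tau(\alpha,P)/\tau(1,P)$ is continuous, with $\Psi(0)=0$ and $\Psi(1)=1$. Since $\tau$ is concave in $\alpha$,
$$\Psi(\alpha')\ge\Psi(\alpha)+(\alpha'-\alpha)(1-\Psi(\alpha))\qquad(\alpha'>\alpha).$$
Thus $\beta_k(g,w)$ is the unique solution of $\Psi(\alpha)=1/2$.

At $\alpha=j/N$, the empirical version of $N\tau$ is the sum of the $j$ largest values $w(u_i)|P(u_i)|$. The integrands are bounded and Lipschitz in $(\lambda,P)$, and $\lambda$ may be restricted to $[0,\sup w]$. The uniform law of large numbers therefore gives uniform convergence of the empirical $\Psi$. The factors $1+o_p(1)$ do not change the limit. Both parts of Lemma 5 now give the result. ∎

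For $T\in V_k$ and $S\subset\mathbb T$, put
$$D(T,S)=\int_S|T|-\int_{S^c}|T|.$$
The quantity $\max_{|S|=t}\int_S|T|$ is continuous in $(t,T)$. By compactness there is a smallest $\alpha\in(0,\pi/2]$ such that $D(T,S)=0$ for some $T\ne0$ and $|S|=\alpha$. We call such a pair *extremal*. Minimality gives
$$D(U,E)\le0\qquad\text{for all }U\in V_k,\ |E|\le\alpha.\tag{7}$$

**Lemma 7.** *In an extremal pair, $S$ is, up to a null set, a single arc on whose closure $T$ does not vanish.*

*Proof.* By (7), $S$ maximizes $\int_S|T|$ among sets of measure $\alpha$. Hence there is $\lambda>0$ such that, almost everywhere, $|T|\ge\lambda$ on $S$ and $|T|\le\lambda$ off $S$.

*Step 1: all zeros are real.* Suppose that $T=T_1Q$ with $Q$ a positive definite quadratic form. On the cone of nonnegative quadratic forms, the map $\widetilde Q\mapsto D(T_1\widetilde Q,S)$ is linear and nonpositive. It vanishes at the interior point $Q$, so it vanishes identically.

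Thus $(T_1\sin^2(\theta-z),S)$ is extremal for every $z$. Taking $z$ to be a density point of $S$ contradicts the first paragraph. Consequently,
$$T(\theta)=c\prod_{i=1}^k\sin(\theta-z_i).$$

Between consecutive zeros, $\log|T|$ is strictly concave. We may therefore take $S=\{|T|>\lambda\}$, a union of $J$ arcs with disjoint closures. Its complement consists of $J$ closed arcs, which we call gaps.

*Step 2: the first variation.* For $U\in V_k$, the function $t\mapsto D(T+tU,S)$ is differentiable at its maximum $t=0$. Hence
$$2\int_S\operatorname{sgn}(T)\,U=\int_{\mathbb T}\operatorname{sgn}(T)\,U.\tag{8}$$

Take $U=(T\cot(\theta-z_i))'$, which belongs to $V_k$. On $(z_i,z_i+\pi)$, the integrand is almost everywhere the derivative of the Lipschitz function $|T|\cot(\theta-z_i)$. This function has end values $|T'(z_i)|$ and $-|T'(z_i)|$. Since $|T|=\lambda$ on the boundary of $S$, (8) becomes
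$$|T'(z_i)|=\lambda H_i,\qquad H_i=\int_S\csc^2(\theta-z_i)\,d\theta>0.\tag{9}$$
In particular, all zeros are simple.

*Step 3: the second variation.* Fix a gap $G=[b,b']$ and put
$$A_i(G)=\cot(b'-z_i)-\cot(b-z_i),\qquad c_i=A_i(G)/H_i.$$
Let $S_t$ be obtained from $S$ by translating this gap through a small $t>0$, so that $|S_t|=\alpha$. Let
$$T_t=T\Big(1-t\sum_ic_i\cot(\theta-z_i)\Big)\in V_k.$$

The zeros of $T_t$ are $z_i+tc_i+O(t^2)$. Its sign differs from that of $T$ only between the old and new zeros, and these intervals lie outside $S$. By (8) and (9),
$$D(T_t,S)=-2\int_{\{TT_t<0\}}|T_t|=-\lambda t^2\sum_ic_i^2H_i+o(t^2).$$

For $e\in\{b,b'\}$ and $0\le y\le t$,
$$|T_t(e+y)|=\lambda\Big(1+\sum_i(y-tc_i)\cot(e-z_i)\Big)+O(t^2).$$
It follows that
$$\begin{aligned}D(T_t,S_t)-D(T_t,S)&=2\int_0^t\big(|T_t(b+y)|-|T_t(b'+y)|\big)\,dy\\&=\lambda t^2\sum_i(2c_i-1)A_i(G)+O(t^3).\end{aligned}$$
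Adding the two expansions and using (7), we obtain
$$\sum_i\Big(\frac{A_i(G)^2}{H_i}-A_i(G)\Big)\le0\qquad\text{for every gap }G.\tag{10}$$

*Step 4: summing over gaps.* Regrouping endpoints gives $\sum_GA_i(G)=H_i$. If $z_i\notin G$, then
$$A_i(G)=-\int_G\csc^2(\theta-z_i)\,d\theta<0.$$
If $J\ge2$, the gap containing $z_i$ must therefore have $A_i(G)>H_i$. Then $\sum_GA_i(G)^2/H_i>H_i$ for each $i$, which contradicts the sum of (10) over all gaps. Hence $J=1$. ∎

We prove Theorem 4 first, because Theorems 1 and 3 use it.

*Proof of Theorem 4.* Take an extremal pair. After a rotation and a change of sign, $S=(-\alpha/2,\alpha/2)$ and $T>0$ on its closure.

Let $\sigma(\theta)=\operatorname{sgn}\cos((k+2)\theta)$. Its frequencies are odd multiples of $k+2$, and $\sigma U$ has period $\pi$ for $U\in V_k$. Hence $\int_{\mathbb T}\sigma U=0$ for all such $U$.

If $\alpha<\pi/(k+2)$, then $\sigma T>0$ on a neighborhood of the closure of $S$. This gives
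$$\int_S|T|=-\int_{S^c}\sigma T<\int_{S^c}|T|,$$
a contradiction. So $\alpha\ge\pi/(k+2)$, and (7) proves (5) for $\varepsilon=0$.

For sharpness, put $\gamma=\pi/(2k+4)$ and
$$U(\theta)=\frac{\cos((k+2)\theta)}{\sin^2\gamma-\sin^2\theta}\in V_k.$$
The product $\sigma U$ is positive on $(-\gamma,\gamma)$ and nonpositive elsewhere on $\mathbb T$. This arc therefore carries exactly half the norm, and any larger arc containing it carries more. Thus $\alpha=\pi/(k+2)$.

Now let $\varepsilon>0$, and let $T,S$ be as in the theorem. Suppose that $|T|$ is largest at $\theta_0$. M. Riesz's lemma [15] states that
$$|T(\theta)|\ge\|T\|_\infty\cos(k(\theta-\theta_0))\qquad\text{for }|\theta-\theta_0|\le\pi/(2k).$$
Hence $|T|\ge\varepsilon\|T\|_\infty/2$ on the arc of length $(1-\varepsilon/2)\alpha$ centered at $\theta_0$. This arc contains a set $S'$ of measure $\varepsilon\alpha/2$ disjoint from $S$, and
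$$\int_{S'}|T|\ge\frac{\varepsilon^2}4\alpha\|T\|_\infty\ge\frac{\varepsilon^2}4\int_S|T|.$$
Applying the case $\varepsilon=0$ to $S\cup S'$ gives (5). ∎

*Proof of Theorem 1.* There are four assertions.

(i) *The lower bound.* Let $v_i=(1,u_i,\dots,u_i^k)^\top$. Any $k+1$ of these vectors are linearly independent. For such a family, Forster's theorem [10] gives an invertible matrix $A$ with
$$\sum_{i=1}^N\frac{(Av_i)(Av_i)^\top}{|Av_i|^2}=\frac N{k+1}I.$$

Take $w_i=1/|Av_i|$. After scaling, any nonzero $P$ has $P(u_i)=\xi^\top Av_i$ with $|\xi|=1$. Then $w_i|P(u_i)|\le1$ and
$$\sum_iw_i|P(u_i)|\ge\sum_iw_i^2P(u_i)^2=\frac N{k+1}.$$
Lemma 5(i) therefore applies whenever $|S|<N/(2k+2)$.

(ii) *The upper bound.* Fix any weights. Minimize $\sum w_i|R(u_i)|$ over monic polynomials $R$ of degree $k+1$. This is a full-rank $L^1$ regression with $k+1$ parameters, so some minimizer vanishes at $k+1$ points of positive weight. Optimality gives $\sigma_i\in[-1,1]$, equal to $\operatorname{sgn}R(u_i)$ when $R(u_i)\ne0$, such that
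$$\sum_iw_i\sigma_iP(u_i)=0\qquad\text{for all }P\in\mathcal P_k.$$

The zeros of $R$ divide the line into $k+2$ open intervals. One of them, $I$, contains at most $N/(k+2)$ points. Let $S$ index the points in its closure. Let $P$ be $R$ divided by the factors $u-z$ at the one or two finite endpoints $z$ of $I$.

For $i\notin S$ we have $\sigma_iP(u_i)=\pm|P(u_i)|$, with one common sign. Hence
$$\|P\|_{S^c}=\Big|\sum_{i\in S}w_i\sigma_iP(u_i)\Big|\le\|P\|_S.$$
The right side is positive, so moving at most one more index into $S$ makes the inequality strict. Now $|S|\le N/(k+2)+3$, and Lemma 5(ii) gives (3).

(iii) *Sharpness of the lower constant.* Fix distinct $t_0,\dots,t_k\in(-1,1)$, and let $I_j$ be the interval of small length $\eta$ centered at $t_j$. Choose a smooth positive $g_-$ giving each $I_j$ probability at least $(1-\eta)/(k+1)$.

Given any weights, put into $S$ all points outside these intervals. If the intervals carry no weight, apply Lemma 5(ii) with $P=1$.

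Otherwise let $I_j$ have the largest total weight, and let $N_j$ be its number of points. Take $P$ with $P(t_j)=1$ and $P(t_i)=0$ for $i\ne j$. Then $|P|\ge1/2$ on $I_j$ and $|P|=O(\eta)$ on the other intervals. Write $W=\sum_{u_i\in I_j}w_i|P(u_i)|$. The corresponding sum over the other intervals is at most $C\eta W$, where $C>0$ depends only on $t_0,\dots,t_k$.

Add to $S$ the $\lceil(1/2+C\eta)N_j\rceil$ points of $I_j$ with the largest values $w_i|P(u_i)|$. Then
$$\|P\|_S\ge(1/2+C\eta)W>W/2\ge\|P\|_{S^c}.$$
Lemma 5(ii) and the law of large numbers give $B^*\le1/(2k+2)+O(\eta)+o_p(1)$. Take $\eta$ small.

(iv) *Sharpness of the upper constant.* We may assume $\varepsilon<1$. Take
$$g_+(u)\propto(u^2+s^2)^{-1},\qquad w(u)=(u^2+s^2)^{-k/2}.$$
Under $u=s\tan\theta$, the variable $\theta$ is uniform on $|\theta|\le\arctan(1/s)$, and $wP$ becomes an element $T$ of $V_k$.

By equivalence of norms on $V_k$, the omitted arc carries a share of $\int_{\mathbb T}|T|$ that tends to zero as $s\to0$, uniformly in $T$. By (5), for small $s$, every set of probability at most $(1-\varepsilon)/(k+2)$ carries less than half of $\int w|P|g_+$. Thus $\beta_k(g_+,w)\ge(1-\varepsilon)/(k+2)$, and Lemma 6 finishes the proof. ∎

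*Proof of Theorem 2.* (i) Put
$$\eta=q^{1/(l+1)}/4,\qquad I=[1-\eta,1],\qquad I'=[0,q/2].$$
Choose a smooth $p$ with values in $[q,1]$ that equals $1$ on $I\cup I'$ and satisfies $\int_{I^c}p\le3q$. For $P=(1-u)^k$,
$$\int_IKP\le2^a\eta^{l+1}\le2^{-l-1}q\le\int_{I'}KP.$$
The factor $p\varphi(p)$ has the same value on $I$ and $I'$. Hence $S=I^c$ carries at least half the integral in (2), whatever $\varphi$ is. Its probability is at most $3q/\eta=12q^{l/(l+1)}$.

(ii) Let $M=\int p$ and $\|P\|_\infty=1$. The Remez inequality [15] gives $\sup_E|P|\ge(|E|/8)^k$ for measurable $E\subset[-1,1]$. Consequently $K|P|\ge cM^l$ outside a set of measure at most $M/2$. Since $p\le1$, we obtain $\int pK|P|\ge cM^{l+1}$. Since $p\ge q$, we also have $\int pK|P|\ge cq$.

As $K|P|\le1$, any set $S$ carrying half this integral satisfies
$$\frac1M\int_Sp\ge c\max\Big(\frac qM,\,M^l\Big)\ge c\,q^{l/(l+1)}.$$

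(iii) Here $wg$ is proportional to $K$. By equivalence of norms, a set carrying half of $\int K|P|$ has length at least $c$, and so has probability at least $cq/2$.

For the upper bound, choose a smooth $p$ equal to $q$ on $[-1,0]$ and to $1$ on $[1/2,1]$. Take $P=1$ and $S=[-1,0]$. ∎

*Proof of Theorem 3.* Theorem 1 and Lemma 6 give $\beta_k(g,w)\le1/(k+2)$. For the reverse bound, we construct $w$ so that every weighted polynomial is close to a trigonometric polynomial.

Fix $0<\varepsilon<1/2$, and choose $\kappa>0$ with
$$\frac1{2+\varepsilon^2/2}+\kappa<\frac{1-\kappa}2.\tag{11}$$
Let $G$ be the distribution function of $g$. For $u\in[-1,1]$ and $\varepsilon\le G(y)\le1-\varepsilon$, put
$$R(u,y)=\pi g(y)\cot\big(\pi(G(u)-G(y))\big)-\frac1{u-y}.$$

Since $g$ is positive and Lipschitz, $R$ is bounded, and it is continuous off the diagonal. Thus $y\mapsto R(\cdot,y)$ is continuous into $L^1(g)$. Bernstein's polynomial approximation gives a function $R_r(u,y)$, polynomial of degree at most $r$ in $y$, with
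$$\sup_y\int|R(u,y)-R_r(u,y)|\,g(u)\,du\le\frac\kappa2\min g.\tag{12}$$
The integer $r$ does not depend on $k$.

Let $M=\lceil(k+r+3)/(1-2\varepsilon)\rceil$. Use the nodes $y_j=G^{-1}(j/M)$ with $\varepsilon\le j/M\le1-\varepsilon$. There are at least $k+r+2$ of them. Define
$$\Omega(u)=\prod_j(u-y_j),\qquad w(u)=\left|\frac{\sin(\pi MG(u))}{\Omega(u)}\right|.$$
This weight is continuous and vanishes at $\pm1$. It is symmetric when $g$ is uniform.

For nonzero $P\in\mathcal P_k$, write $P/\Omega=\sum_jc_j/(u-y_j)$. For $0\le i\le r$, the function $u^iP/\Omega$ is $O(u^{-2})$ at infinity. Its residues therefore sum to zero:
$$\sum_jc_jy_j^i=0\qquad(0\le i\le r).\tag{13}$$

Put $\theta_j=\pi j/M$ and
$$T(\theta)=\sin(M\theta)\sum_j\pi g(y_j)c_j\cot(\theta-\theta_j)\in V_M,\qquad\|T\|=\frac1\pi\int_{\mathbb T}|T|.$$
Then $|T(\theta_j)|=\pi Mg(y_j)|c_j|$. The Bernstein–Zygmund inequality [15] states that $\int_{\mathbb T}|T'|\le M\int_{\mathbb T}|T|$. Comparing $|T(\theta_j)|$ with the mean of $|T|$ over $[\theta_j,\theta_j+\pi/M]$, we get
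$$\sum_j|T(\theta_j)|\le\frac M\pi\int_{\mathbb T}|T|+\int_{\mathbb T}|T'|\le(1+\pi)M\|T\|.$$
Hence $\sum_j|c_j|\le2\|T\|/\min g$.

By (13),
$$T(\pi G(u))-\sin(\pi MG(u))\frac{P(u)}{\Omega(u)}=\sin(\pi MG(u))\sum_jc_j(R-R_r)(u,y_j).$$
Together with (12), this gives
$$\int\Big|\,w|P|-|T(\pi G)|\,\Big|\,g\le\kappa\|T\|.$$

If $\int_Sg\le(1-\varepsilon)/(M+2)$, then Theorem 4 in degree $M$ and (11) yield
$$\int_Sw|P|g\le\Big(\frac1{2+\varepsilon^2/2}+\kappa\Big)\|T\|<\frac{1-\kappa}2\|T\|\le\frac12\int w|P|g.$$
Thus $\beta_k(g,w)\ge(1-\varepsilon)/(M+2)$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves (4).

Finally, let $w$ be comparable to $(1-u^2)^a$. Fix an integer $b>a+1$, put $j=\lfloor k/b\rfloor+1$, and define $P\in\mathcal P_k$ by
$$P(\cos\theta)=\left(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\right)^{2b},\qquad0\le\theta\le\pi.$$
This is at least $(2/\pi)^{2b}$ for $\theta\le1/j$, and at most $(\pi/(j\theta))^{2b}$ everywhere. The measure $wg\,du$ is comparable to $\sin^{2a+1}\theta\,d\theta$.

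The region $\theta\le1/j$ therefore contributes at least $cj^{-2a-2}$ to $\int w|P|g$. The region $\theta\ge L/j$ contributes at most $CL^{2a+2-2b}j^{-2a-2}$. For a large fixed $L$ and all large $k$, the interval $[\cos(L/j),1]$ carries more than half the integral. Its probability is $O(k^{-2})$. ∎

## References

[1] J. Fan and J. Jiang, "Variable bandwidth and one-step local M-estimator," *Science in China A*, vol. 43, pp. 65–81, 2000.

[2] S. Luo, C.-Y. Zhang, and F. Xu, "The local linear M-estimation with missing response data," *Journal of Applied Mathematics*, 2014.

[3] X. He, J. Jurečková, R. Koenker, and S. Portnoy, "Tail behavior of regression estimators and their breakdown points," *Econometrica*, vol. 58, pp. 1195–1214, 1990.

[4] S. P. Ellis and S. Morgenthaler, "Leverage and breakdown in $L_1$ regression," *Journal of the American Statistical Association*, vol. 87, pp. 143–148, 1992.

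[5] I. Mizera and C. H. Müller, "Breakdown points and variation exponents of robust M-estimators in linear models," *The Annals of Statistics*, vol. 27, pp. 1164–1177, 1999.

[6] A. Giloni and J. S. Simonoff, "The conditional breakdown properties of least absolute value local polynomial estimators," *Journal of Nonparametric Statistics*, vol. 17, pp. 15–30, 2005.

[7] A. Giloni, J. S. Simonoff, and B. Sengupta, "Robust weighted LAD regression," *Computational Statistics & Data Analysis*, vol. 50, pp. 3124–3140, 2006.

[8] Y. Benyamini, A. Kroó, and A. Pinkus, "$L^1$-approximation and finding solutions with small support," *Constructive Approximation*, vol. 36, pp. 399–431, 2012.

[9] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *The Annals of Statistics*, vol. 15, pp. 234–251, 1987.

[10] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, pp. 612–625, 2002.

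[11] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[12] V. Totik, *Weighted Approximation with Varying Weight*, Springer, Berlin, 1994.

[13] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, vol. 49, pp. 906–931, 1989.

[14] L. D. Abreu and M. Speckbacher, "Optimal concentration in the Paley–Wiener space," preprint, 2026 (cited from memory).

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.
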